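\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}
\newenvironment{pf}{\par\noindent\textbf{Proof:} }{\ q.e.d.\par\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tx}{\tilde{x}_h}

\title{A Short Convergence Proof for a Penalty-Barrier Finite Element Method in Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem for Neuenhofen's finite element transcription of constrained optimal control problems. The proof evaluates the discrete objective at one explicit function, a shifted Taylor approximation of the exact solution.

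We assume that the cost is bounded below, that cost and residual norm obey Lipschitz bounds at the solution, and that the solution is smooth on each mesh interval. For every degree $d\geq1$, the optimality gap and the squared residual are then bounded above by $\cO(h^{d/2})$. The original claim is $\cO(h^{(d-3)/4})$ for $4\leq d\leq30$.

The bounds hold for discrete minimizers that are global, or best in a fixed ball around the solution. They hold for every local minimizer in a region of convexity that contains this ball. If quadrature is used, its error must be small. The original proof relies on convexity and on exact integrals, although its theorem mentions neither. Two examples show that the statement is false if either proviso is simply omitted.
\end{abstract}

\section{Introduction}

\paragraph{Problem statement}
Let $t_0<t_1<\dots<t_E$ and $\Omega:=(t_0,t_E)$. We write $\|\cdot\|$ for the norm of the Hilbert space $\cX:=(H^1(\Omega))^{n_y}\times(L^2(\Omega))^{n_z}$. The optimal control problem for $x=(y,z)$ reads
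\begin{equation}\label{eqn:OCP}
\begin{aligned}
\min_{x\in\cX}\quad & F(x):=\int_\Omega f\big(\dot y(t),y(t),z(t),t\big)\,\mathrm{d}t\\
\text{s.t.}\quad & b\big(y(t_0),\dots,y(t_E)\big)=0\,,\\
& c\big(\dot y(t),y(t),z(t),t\big)=0\,,\quad z(t)\geq0\quad\text{for almost every }t\in\Omega\,.
\end{aligned}
\end{equation}
Violation of the equality constraints is measured by
\[
r(x):=\int_\Omega\|c(\dot y,y,z,t)\|_2^2\,\mathrm{d}t+\big\|b\big(y(t_0),\dots,y(t_E)\big)\big\|_2^2\,.
\]

Neuenhofen \cite{N17} discretizes \eqref{eqn:OCP} with piecewise polynomials of degree $d$ on meshes of size $h$. His objective is the sum of $F$, a multiple of $r$, a Tikhonov term and a logarithmic barrier. The main result \cite[Theorem~4.6]{N17} concerns $4\leq d\leq30$ and small $h$. It states that for each discrete local minimizer $x_h^\star$ there is a local minimizer $x^\star$ of \eqref{eqn:OCP} with
\begin{equation}\label{eqn:claim}
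F(x_h^\star)-F(x^\star)\in\cO(h^{(d-3)/4})\,,\qquad r(x_h^\star)\in\cO(h^{(d-3)/4})\,.
\end{equation}

\paragraph{Earlier convergence proofs}
Integral penalties for differential equations in optimal control go back to Balakrishnan \cite{Bal}. The argument in \cite{N17} passes from $x^\star$ to the minimizer of a penalty problem, then to the minimizer of a penalty-barrier problem, and finally to $x_h^\star$. It needs a pointwise lower bound on the penalty-barrier minimizer, whose proof is only sketched, and a smoothness assumption on that minimizer. It also needs an inverse inequality, checked by computer for $d\leq30$, and a Lipschitz estimate for the barrier.

Neuenhofen and Kerrigan \cite{NK18,NK20} treat global minimizers of a variant without the Tikhonov term, for bounded and globally Lipschitz data. They compare objective values instead of distances. Their proof retains both auxiliary problems and the pointwise lower bound, and it assumes that the penalty-barrier minimizer is bounded and can be approximated well.

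The closest argument to ours is in Part~V of the thesis \cite{N22}. It analyses a quadrature penalty method without a barrier, starting from approximability of the exact minimizer. These later results concern other objectives and other hypotheses, and we do not claim to subsume them.

\paragraph{Scope of the paper}
We prove \eqref{eqn:claim} for the method of \cite{N17}, with the exponent improved to $d/2$ and for all $d\geq1$. Our assumptions on the problem are implied by those of \cite{N17}. The proof uses no auxiliary problem, no inverse inequality and no pointwise bound on an unknown minimizer. Its tools are Taylor's formula and the inequalities $-s\leq-\log s$ and $|\log s|\leq s^2+1/s$.

Read literally, \cite[Theorem~4.6]{N17} is false, as Section~5 shows, so we do not prove that reading. We make explicit two premises of its original proof.
\begin{itemize}
\item That proof works in a ball where the objective is convex \cite[Corollary~3.3]{N17}, and it estimates the minimizer over a ball \cite[Theorem~4.4]{N17}. We cover every local minimizer in a region of convexity around $x^\star$. Without convexity, we cover global minimizers and minimizers over a ball around $x^\star$.
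\item That proof uses exact integrals, whereas the theorem refers to a quadrature formula. We cover both. For quadrature we require less accuracy than \cite[Section~5]{N17} posits.
\end{itemize}

Several ingredients are borrowed. Testing a discrete problem with an approximation of the exact solution is the idea of C\'ea's lemma \cite{Cea}, and it is used for optimal control in \cite{N22}. A push into the interior appears in \cite[Definition~1]{NK18}, where it is applied to the auxiliary minimizers. Reading off gap and residual from a penalized value is classical \cite{FM}, and is also done in \cite[Theorem~3.1]{N17}.

The simplification comes from two observations. A constant shift of the size of the penalty parameter makes all error terms of that same size. And the Tikhonov term bounds the barrier from below at every point, so nothing needs to be known about the shape of $x_h^\star$.

\paragraph{Structure}
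Section~2 fixes parameters and assumptions. Section~3 defines the discrete objective and bounds its barrier. Section~4 constructs the comparison function and proves the theorem. Section~5 discusses quadrature and local minimizers and gives the two counterexamples.

\section{Parameters and assumptions}

\paragraph{Parameters of the method}
Fix a degree $d\geq1$. Each component $x_{[j]}$ of $x$ has its own partition $\cT_h^{(j)}$ of $\Omega$ into finitely many intervals of length at most $h$. Quasi-uniformity is not required. The space $\cX_h$ consists of all $x\in\cX$ such that $x_{[j]}$ is a polynomial of degree at most $d$ on each $T\in\cT_h^{(j)}$. As in \cite{N17}, the penalty and barrier parameters are
\[
\omega:=h^{d/2}\,,\qquad\tau:=h^d=\omega^2\,.
\]

\paragraph{Assumptions on the problem}
We take $F$ and $r$ to be well defined on $\cX$. Let $x^\star=(y^\star,z^\star)$ be a local minimizer of \eqref{eqn:OCP}; only its feasibility will be used. Let $\delta>0$, $\cB:=\{x\in\cX\,\vert\,\|x-x^\star\|\leq\delta\}$ and $k:=\lfloor d/2\rfloor+1$. We assume the following, with constants independent of $h$.
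\begin{itemize}
\item[(A1)] $F(x)\geq F_{\min}$ for all $x\in\cX$.
\item[(A2)] $F(x)\leq F(x^\star)+L_f\,\|x-x^\star\|$ and $r(x)\leq L_r^2\,\|x-x^\star\|^2$ for all $x\in\cB$.
\item[(A3)] $\|x^\star_{[j]}\|_{H^{k+1}(T)}\leq K$ for all $j$ and all $T\in\cT_h^{(j)}$.
\end{itemize}

Condition (A1) is (2b) of \cite{N17}. Condition (A2) follows from (2e) and (2f) there by placing one argument at $x^\star$. It holds, for instance, when $f,c,b$ are Lipschitz in all arguments other than $t$, uniformly in $t$. Condition (A3) follows from Assumption~4.1(I) there, which asks for a bound $\cO(|T|)$ on the Sobolev norms of every order. It allows jumps of $\dot y^\star$ and $z^\star$ at mesh points. We do not use Assumption~4.1(II), the smoothness of the penalty-barrier minimizer.

\paragraph{Constants for the analysis}
We set
\begin{align*}
C_1&:=\sqrt{|\Omega|\,\big(n_y\,(1+|\Omega|^2)\,K^2+n_z\,(2K+1)^2\big)}\,,\\
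C_2&:=L_f\,C_1+\tfrac12\,L_r^2\,C_1^2+\tfrac32\,(\|x^\star\|+\delta)^2+\tfrac32\,n_z\,|\Omega|\,.
\end{align*}
Throughout, $h$ is so small that $h\leq1$ and $C_1\,\omega\leq\delta$.

\section{The unconstrained objective}

\paragraph{Penalty-barrier form}
The discrete objective appears in \cite{N17} in two forms, which we treat together. Let $Q[g]$ denote either $\int_\Omega g\,\mathrm{d}t$, or the Gauss--Legendre rule with $2d$ nodes on each interval of the common refinement of the meshes. In both cases $Q$ is linear and monotone, and it is exact for piecewise polynomials of degree $2d$ on that refinement. Let $\beta(s)$ be either $-\log s$ or $|\log s|$.

We write $F_Q,r_Q$ for $F,r$ with the integral replaced by $Q$. The convex set $\cX_h^+$ consists of those $x\in\cX_h$ with $z>0$, almost everywhere in the case of the integral and at all nodes in the case of the rule. The method minimizes over $\cX_h^+$ the function
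\[
\Phi(x):=F_Q(x)+\frac{r_Q(x)}{2\omega}+R(x)\,,\qquad
R(x):=\frac\omega2\,\|x\|^2+\tau\sum_{j=1}^{n_z}Q\big[\beta(z_{[j]})\big]\,.
\]
The integral with $\beta=-\log$ gives problem (12) of \cite{N17}. The rule with $\beta=|\log|$ gives problem (22) as printed there. We denote the quadrature error by
\[
E(x):=F_Q(x)-F(x)+\frac{r_Q(x)-r(x)}{2\omega}\,.
\]
Thus $\Phi=F+\frac{r}{2\omega}+R+E$, and $E=0$ for exact integrals.

\paragraph{Bounds on the barrier}
The next lemma is all that we need to know about $R$.

\begin{lem}[Barrier and Tikhonov term]\label{lem:R}
Every $x\in\cX_h^+$ satisfies $R(x)\geq-\frac12\,n_z\,|\Omega|\,\omega$. If moreover $z\geq\omega$ in every component, then $R(x)\leq\big(\frac32\,\|x\|^2+n_z\,|\Omega|\big)\,\omega$.
\end{lem}
\begin{pf}
Recall that $\tau=\omega^2$ and $\omega\leq1$. From $-s\leq\beta(s)\leq s^2+1/s$ we obtain
\begin{align*}
\tfrac\omega2\,s^2+\tau\,\beta(s)&\geq\tfrac\omega2\,(s-\omega)^2-\tfrac12\,\omega^3\geq-\tfrac\omega2&&\text{for }s>0\,,\\
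\tau\,\beta(s)&\leq\omega\,s^2+\omega&&\text{for }s\geq\omega\,.
\end{align*}
Insert $s=z_{[j]}(t)$, apply $Q$ and sum over $j$. Both bounds follow, because $Q[1]=|\Omega|$ and $\sum_jQ[z_{[j]}^2]\leq\|x\|^2$.
\end{pf}

\section{Convergence of the finite element method}

\paragraph{The comparison function}
We approximate $x^\star$ and lift its $z$-components by a constant.

\begin{lem}[Shifted Taylor approximation]\label{lem:T}
Under (A3) there is $\tx=(\tilde y,\tilde z)\in\cX_h$ with $\tilde z\geq\omega$ in every component and $\|\tx-x^\star\|\leq C_1\,\omega$.
\end{lem}
\begin{pf}
Let $g$ be a component of $\dot y^\star$ or of $z^\star$. On each interval $T$ of its mesh, let $Pg$ be the Taylor polynomial of $g$ of degree $k-1$ about the midpoint. The integral form of the remainder, the Cauchy--Schwarz inequality and $k-\frac12\geq\frac d2$ give
\[
|g-Pg|\leq h^{k-1}\,\|g^{(k)}\|_{L^1(T)}\leq K\,h^{k-1/2}\leq K\,\omega\qquad\text{on }T\,.
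\]
Define, component by component,
\[
\tilde y(t):=y^\star(t_0)+\int_{t_0}^t(P\dot y^\star)(s)\,\mathrm{d}s\,,\qquad\tilde z:=Pz^\star+(K+1)\,\omega\,.
\]
Then $\tx\in\cX_h$ because $k\leq d$, and $\tilde z\geq\omega$ because $z^\star\geq0$. The pointwise errors in the components of $\dot y$, $y$ and $z$ are at most $K\omega$, $|\Omega|K\omega$ and $(2K+1)\,\omega$, respectively. Squaring and integrating gives the bound on the norm.
\end{pf}

\paragraph{Convergence result}
One comparison of objective values now proves the theorem.

\begin{thm}[Convergence]\label{thm:main}
Let $d\geq1$, assume (A1)--(A3), and let $h\leq1$ satisfy $C_1h^{d/2}\leq\delta$. Let $\cC$ be a set with $\cB\subset\cC\subset\cX$, and let $x_h^\star\in\cX_h^+\cap\cC$. Suppose that one of the following holds:
\begin{itemize}
\item[(i)] $x_h^\star$ minimizes $\Phi$ over $\cX_h^+\cap\cC$;
\item[(ii)] $x_h^\star$ is a local minimizer of $\Phi$, the set $\cC$ is convex, and $\Phi$ is convex on $\cX_h^+\cap\cC$.
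\end{itemize}
If quadrature is used, suppose also that, with $\tx$ from Lemma~\ref{lem:T},
\begin{equation}\label{eqn:quad}
|E(x_h^\star)|+|E(\tx)|\leq K_Q\,\omega
\end{equation}
for a constant $K_Q$ independent of $h$. For exact integrals put $K_Q:=0$. Then, with $C:=C_2+K_Q$,
\begin{align*}
F(x_h^\star)-F(x^\star)&\leq C\,h^{d/2}\,,\\
r(x_h^\star)&\leq2\,\big(F(x^\star)-F_{\min}+C\big)\,h^{d/2}\,.
\end{align*}
\end{thm}
\begin{pf}
By Lemma~\ref{lem:T} we have $\tx\in\cX_h^+\cap\cB$. Hence $\Phi(x_h^\star)\leq\Phi(\tx)$; in case (ii) this is because a local minimizer of a convex function on a convex set is a global one. Writing out this inequality, and using (A2), both lemmas and \eqref{eqn:quad}, we find
\begin{align}
F(x_h^\star)+\frac{r(x_h^\star)}{2\omega}
&\leq F(\tx)+\frac{r(\tx)}{2\omega}+R(\tx)-R(x_h^\star)+E(\tx)-E(x_h^\star)\notag\\
&\leq F(x^\star)+L_f\,C_1\,\omega+\frac{L_r^2\,C_1^2\,\omega^2}{2\omega}+\tfrac32\big(\|\tx\|^2+n_z|\Omega|\big)\,\omega+K_Q\,\omega\notag\\
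&\leq F(x^\star)+C\,\omega\,.\label{eqn:key}
\end{align}
The first claim follows from $r(x_h^\star)\geq0$. The second follows from $F(x_h^\star)\geq F_{\min}$ and $\omega\leq1$.
\end{pf}

The choice $\cC=\cX$ in (i) gives global minimizers, and $\cC=\cB$ gives minimizers over the ball. Since $d/2>(d-3)/4$, the theorem yields \eqref{eqn:claim} with the gap bounded from above, which is how the gap is measured in \cite[Theorem~3.1]{N17} and in \cite{NK18}.

\paragraph{Two-sided bound}
Condition (2a) of \cite{N17} says that $F\geq F(x^\star)$ on $\cB$. For $x_h^\star\in\cB$ the gap is then non-negative, so its absolute value is bounded as well. This is the case $\Lambda=0$ of the following corollary, in which $\Lambda$ plays the role of the norm of a multiplier; cf.\ \cite{Pol}.

\begin{cor}[Absolute value of the gap]
In the setting of Theorem~\ref{thm:main}, suppose that $F(x_h^\star)\geq F(x^\star)-\Lambda\sqrt{r(x_h^\star)}$ with $\Lambda\geq0$ independent of $h$. Then $|F(x_h^\star)-F(x^\star)|\in\cO(h^{d/2})$ and $r(x_h^\star)\in\cO(h^d)$.
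\end{cor}
\begin{pf}
Insert the hypothesis into \eqref{eqn:key} and use $\Lambda\sqrt r\leq\frac r{4\omega}+\Lambda^2\omega$. This gives $r(x_h^\star)\leq4\,(C+\Lambda^2)\,\omega^2$. The hypothesis then bounds the gap from below by $-2\Lambda\sqrt{C+\Lambda^2}\,\omega$.
\end{pf}

\section{Implementation and limits of the theorem}

This section is not needed for the proof. It shows that the two provisos of Theorem~\ref{thm:main} cannot be omitted. Both examples use $\Omega=(0,1)$, $n_y=1$, $n_z=0$ and no constraints, so that $r=0$. Both satisfy (2a)--(2f) and Assumption~4.1 of \cite{N17} as printed, for every $\delta$. In both, $x^\star=0$, and the penalty-barrier minimizer is $0$ as well.

\paragraph{Local minimizers}
For problem (12) of \cite{N17}, the convexity in (ii) follows from convexity of $F+\frac\omega2\|\cdot\|^2+\frac r{2\omega}$ on $\cC$. Convexity of this functional on a ball is what \cite[Corollary~3.3]{N17} invokes. If $f$ is convex and $c,b$ are affine in the arguments other than $t$, then $\Phi$ is convex on all of $\cX_h^+$ for each choice of $Q$ and $\beta$. Indeed, $\frac\omega2s^2+\omega^2\beta(s)$ is convex in $s>0$ for $\omega\leq1$. Without convexity, a discrete local minimizer can be spurious.

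\begin{exa}[A spurious local minimizer]
Let $f=\psi(\dot y)$ with $\psi(s):=\min\{|s|,\,1+|s-3|\}$. Every local minimizer of \eqref{eqn:OCP} has $F=0$. Otherwise, setting $\dot y$ to zero on a small subset of $\{\dot y\neq0\}$ would lower $F$ while changing $y$ arbitrarily little in $H^1(\Omega)$.

Consider $x_h^\star(t):=3\,(t-\frac12)$, which lies in $\cB$ for $\delta=4$. Let $u\in\cX_h$ satisfy $|\dot u|\leq1$; these $u$ form a neighbourhood of $0$ in the finite-dimensional space $\cX_h$. Then $\psi(3+\dot u)=1+|\dot u|$. With $q(t):=3+\frac32\,t\,(1-t)\in[3,4]$, integration by parts and exactness of $Q$ give $\langle x_h^\star,u\rangle_\cX=Q[q\,\dot u]$. For $\omega\leq\frac14$ it follows that
\[
\Phi(x_h^\star+u)-\Phi(x_h^\star)=Q[\,|\dot u|\,]+\omega\,Q[q\,\dot u]+\tfrac\omega2\,\|u\|^2\geq\tfrac\omega2\,\|u\|^2\,.
\]
So $x_h^\star$ is a strict local minimizer, with or without quadrature. But $F(x_h^\star)=1$ for every $h$, so \eqref{eqn:claim} fails for every choice of $x^\star$.
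\end{exa}

\paragraph{Quadrature}
In \cite[Section~5]{N17} the rule is taken to have error $\cO(h^{2d})$, and (22) is treated as a rewriting of (12). That accuracy gives $E\in\cO(\omega^3)$, whereas \eqref{eqn:quad} asks only for $\cO(\omega)$, and only at two functions. A condition of the same kind is imposed on the whole finite element space in \cite[eq.~(5)]{NK20}. For linear-quadratic problems with constant coefficients, $E=0$. In general some such condition is necessary, because hypotheses on $F$ and $r$ say nothing about values at the nodes.

\begin{exa}[An inconsistent quadrature]
Use uniform meshes with $h=1/n$, and let $N$ be the countable set of all their quadrature nodes. Put $f:=|y|$ for $t\notin N$ and $f:=|y-1|$ for $t\in N$. Then $F(y)=\int_\Omega|y|\,\mathrm{d}t$, whose only local minimizer is $0$. With quadrature, $\Phi$ is convex, and for $u\in\cX_h$ and $\omega\leq1$
\[
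\Phi(1+u)-\Phi(1)=Q[\,|u|\,]+\omega\,Q[u]+\tfrac\omega2\,\|u\|^2\geq\tfrac\omega2\,\|u\|^2\,.
\]
So $x_h^\star=1$ is the unique global minimizer of $\Phi$, and again $F(x_h^\star)=1$ for every $h$.
\end{exa}

\section{Conclusion}

Under (A1)--(A3), convergence of the method of \cite{N17} follows from one comparison with a shifted Taylor approximation of the solution. Gap and squared residual are bounded above by $\cO(h^{d/2})$ for every degree $d\geq1$. The discrete minimizer must be as in (i) or (ii) of Theorem~\ref{thm:main}, and any quadrature must satisfy \eqref{eqn:quad}.

The proof uses minimality only through $\Phi(x_h^\star)\leq\Phi(\tx)$. An NLP solver that attains this inequality up to $\cO(\omega)$ therefore achieves the same orders. Which local solvers can be guaranteed to do so on non-convex problems is not addressed here.

\end{document}
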